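# Nested Mixtures of Overlapped and Latent Trace Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlapped trace norm adds the trace norms of the unfoldings of a tensor, and the latent trace norm takes their infimal convolution. The mixed norms of Wimalawarne, Yamada and Mamitsuka combine the two operations. We ask which regularizers arise when these operations are nested without limit, and we determine the laws they obey, up to dimension-free constants, for every family of unfoldings. If no two unfoldings cross, as in the Tucker and tensor train formats, a mixed norm depends only on the Boolean function computed by its formula. It is then a convex relaxation of an explicit rank function, tight up to a constant, and depth two always suffices. If two unfoldings cross and a third is present, mixed norms simulate every arrangement of rational subspaces. They then obey only the laws that hold for arbitrary norms, every other law fails by a power of the dimension, and no bounded depth suffices. Three unfoldings give exactly 18 mixed norms in the first case and exactly 28 in the second.

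## 1 Introduction

Convex methods for low-rank tensor learning usually start from the trace norms of several unfoldings. The *overlapped* norm (Liu et al., 2009; Tomioka et al., 2011) suits a tensor that has low rank on all of them. The *latent* norm (Tomioka and Suzuki, 2013) suits a sum of tensors, each having low rank on one of them.

In their study of coupled matrix and tensor completion, Wimalawarne et al. (2017) introduced *mixed norms*, in which a latent component is itself regularized by an overlapped norm. They listed such norms for 3-way tensors. For higher orders they suggested bringing in the square unfoldings of Mu et al. (2014).

Nothing forces the mixing to stop after two layers. There are infinitely many formulas, and each gives a convex regularizer. It is natural to ask which of them are really different. For example, write $\wedge$ for the overlapped operation and $\vee$ for the latent one. The prior "two out of three unfoldings have low rank" can be expressed in two ways:

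$$
\begin{aligned}
&(N_1\wedge N_2)\vee(N_1\wedge N_3)\vee(N_2\wedge N_3),\\
&(N_1\vee N_2)\wedge(N_1\vee N_3)\wedge(N_2\vee N_3).
\end{aligned}\tag{1}
$$

We show that these norms agree up to an absolute constant for the three modes of a 3-way tensor. For the three square unfoldings of an $n\times n\times n\times n$ tensor, they differ by a power of $n$.

The contributions of this paper are to

- Identify, for non-crossing unfoldings, the rank function that each mixed norm relaxes (Theorem 1).
- Show that two crossing unfoldings and any third one simulate all arrangements of rational subspaces (Theorem 2).
- Determine all valid rewriting rules for every family of unfoldings, and count the mixed norms of three unfoldings (Theorem 3 and Corollary 1).
- Show that a crossing pair and a third unfolding give mixed norms that are polynomially far from all mixed norms of any prescribed depth (Theorem 4).

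Section 2 reviews earlier work. Section 3 defines nested mixed norms, and Section 4 states the results. Section 5 lists what remains open. The proofs are in the appendices.

## 2 Related Work

Tomioka and Suzuki (2013) proved the duality between overlapped and latent Schatten norms, and Wimalawarne et al. (2017) extended it to their mixed norms. Simultaneous truncation on tree-structured unfoldings is classical (De Lathauwer et al., 2000; Grasedyck, 2010). Schneider and Uschmajew (2014) used it to relate Schatten norms of unfoldings to approximation rates. This essentially covers the purely overlapped case of Theorem 1. To our knowledge, general nested formulas have not been studied.

For exact ranks, Karam (2023) showed that a tensor with bounded rank for two families of partitions has bounded rank for their common refinement. This is a qualitative distributive law, and it holds whether or not the partitions cross. Zhu et al. (2026) determined the rank exponents needed to split graph tensors across two cuts, and showed that a third cut can lower them. Their setting corresponds to a single latent layer.

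The closest quantitative results come from quantum information. Drescher and Fawzi (2013) showed that non-overlapping marginals of a state can be smoothed simultaneously. Collins (2026) showed that this fails for three overlapping marginals. In our language, his example refutes the dual form of one distributive law, involving the three square unfoldings and the Frobenius norm. Theorem 3 decides every law for every family.

Like Collins, we use a two-dimensional $SU(2)$ multiplicity space and polynomials on a tensor power. The new steps are a code with exactly computable singular values on all unfoldings (Lemma 2) and its amplification to a projective frame (Lemma 3). We also use classical tools from lattice theory: Dedekind's (1900) free modular lattice, von Staudt's arithmetic on a frame, and the reduction of lattice identities to linear equations (Hutchinson and Czédli, 1978).

## 3 Nested Mixed Norms

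**Notations:** For $X\in\mathbb R^{n_1\times\cdots\times n_K}$ and $S\subseteq\{1,\dots,K\}$, the unfolding $X_{(S)}$ has rows indexed by the modes in $S$ and columns indexed by the others. We regard $S$ and $S^c$ as the same *split* and write $\|X\|_S=\|X_{(S)}\|_{\mathrm{tr}}$. The trivial split $S=\emptyset$ is allowed and gives the Frobenius norm.

Two splits $S,S'$ *cross* if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $(S\cup S')^c$ are all nonempty. A family with no crossing pair is *cross-free*. The Tucker, tensor train and hierarchical Tucker families are cross-free. The square splits $12|34$, $13|24$ and $14|23$ cross pairwise.

An unadorned $\|\cdot\|$ is the Euclidean norm or the associated operator norm. The symbol $\boxtimes$ denotes the mode-by-mode Kronecker product.

### 3.1 Formulas

For norms $N,N'$ on one finite-dimensional space, put

$$
(N\wedge N')(X)=N(X)+N'(X),\qquad (N\vee N')(X)=\min_{Y+Y'=X}\big(N(Y)+N'(Y')\big).
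$$

A *formula* $\Phi$ in $m$ variables is a finite rooted tree. Each inner node is labelled $\wedge$ or $\vee$ and may have any number of children. Each leaf $\ell$ is labelled by a variable $i(\ell)$. The *size* is the number of leaves, and the *depth* is the largest number of inner nodes on a path from the root.

We evaluate formulas on norms as above, on subspaces using $\cap$ and $+$, and on bits using AND and OR.

An *assignment for $X$* places a vector at each node, with $X$ at the root. The children of a $\wedge$ node carry the same vector as their parent, and the children of a $\vee$ node sum to their parent. By induction,

$$
\Phi(N_1,\dots,N_m)(X)=\min_{\text{assignments for }X}\ \sum_\ell N_{i(\ell)}(X^\ell).\tag{2}
$$

Similarly, $X\in\Phi(E_1,\dots,E_m)$ if and only if some assignment has $X^\ell\in E_{i(\ell)}$ at every leaf.

A *scheme* over a family $\mathcal F$ is a formula together with a split $S_i\in\mathcal F$ for each variable. Splits may repeat. Given dimensions and weights $w_i>0$, a scheme defines the *mixed norm*

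$$
\|\cdot\|_\Phi=\Phi\big(w_1\|\cdot\|_{S_1},\dots,w_m\|\cdot\|_{S_m}\big).
$$

For instance, the norm $(\mathrm S,\mathrm O,\mathrm O)$ of Wimalawarne et al. is $N_1\vee(N_2\wedge N_3)$ with $S_i=\{i\}$ and weights $(n_1^{-1/2},1,1)$.

### 3.2 Coupled Norms and Dual Norms

Coupling a matrix $M$ replaces one term $w\|X^\ell_{(1)}\|_{\mathrm{tr}}$ of (2) by $w\|[X^\ell_{(1)};M]\|_{\mathrm{tr}}$. The trace norm of a concatenation lies between half the sum and the sum of the two trace norms. The coupled norm is therefore within a factor 2 of $\|X\|_\Phi+w\|M\|_{\mathrm{tr}}$, and it suffices to study $\|\cdot\|_\Phi$.

The dual of $N\vee N'$ is $\max(N^*,N'^*)$, and the dual of $N\wedge N'$ is within a factor 2 of $N^*\vee N'^*$. Our comparisons between formulas thus apply to spectral norms of unfoldings as well, with the two operations exchanged.

### 3.3 Rewriting Rules

Let $\Phi,\Psi$ be formulas in $m$ variables. The rule $\Phi\preceq\Psi$ is *valid over $\mathcal F$* if, for any $m$ schemes over $\mathcal F$, there is a constant $b$ such that the norms $N_1,\dots,N_m$ defined by these schemes satisfy

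$$
\Psi(N_1,\dots,N_m)\le b\,\Phi(N_1,\dots,N_m)\tag{3}
$$

for all dimensions and weights.

A regularization parameter absorbs scalar factors. We therefore compare two individual norms by their *distortion*

$$
\Delta(N,N')=\max_{X\ne0}\frac{N(X)}{N'(X)}\cdot\max_{X\ne0}\frac{N'(X)}{N(X)}.
$$

## 4 Theoretical Analysis

### 4.1 Cross-Free Unfoldings

Replacing trace norms by ranks in (2) gives the *$\Phi$-rank*

$$
r_\Phi(X)=\min_{\text{assignments for }X}\ \sum_\ell w_{i(\ell)}^2\operatorname{rank}X^\ell_{(S_{i(\ell)})}.
$$

For single modes and unit weights, this is the sum of the multilinear ranks in the overlapped case and the slice rank in the latent case. Let $g_\Phi$ be the convex envelope of $X\mapsto\sqrt{r_\Phi(X)}\,\|X\|_{\mathrm F}$. For a single unfolding, $g_\Phi$ is the weighted trace norm. The next theorem extends this fact to all formulas (see Appendix A for proof).

**Theorem 1.** *Let $S_1,\dots,S_m$ be cross-free and let $\Phi$ have size $L$. For all dimensions and weights,*

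$$
\frac{g_\Phi(X)}{8L\,2^{m/2}}\le\|X\|_\Phi\le L\,2^{m/2}g_\Phi(X).
$$

*If $\Psi$ has size $L'$ and $\Phi(z)\le\Psi(z)$ for all $z\in\{0,1\}^m$, then, with the same splits and weights,*

$$
\|X\|_\Psi\le 8LL'2^m\|X\|_\Phi .
$$

Formulas that compute the same Boolean function thus have the same unit ball up to a constant. In completion problems, the Rademacher complexities of the two balls agree up to that constant on every set of observed entries.

The first assertion fails, with any constant, for the latent norm of any crossing pair (Remark 1 in Appendix B).

### 4.2 Crossing Unfoldings

A subspace of $\mathbb R^d$ is *rational* if it has a basis in $\mathbb Q^d$. The following theorem is our main construction (see Appendix B for proof).

**Theorem 2.** *For every $d\ge3$ there is $c_d>0$ with the following property. Let $A,B$ be crossing splits and let $C$ be any third split. To each rational subspace $E\subseteq\mathbb R^d$ one can attach a scheme over $\{A,B,C\}$. For all large $n$, one can choose a norm $N_E$ from each of these schemes, and a single linear map $V:\mathbb R^d\to(\mathbb R^n)^{\otimes K}$, so that the following holds.*

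*For any formula $\Phi$ and rational subspaces $E_1,\dots,E_m$, put $E=\Phi(E_1,\dots,E_m)$ and $N=\Phi(N_{E_1},\dots,N_{E_m})$. Then*

$$
N(Vx)\le b\|x\|\quad(x\in E),\qquad N(Vx)\ge b^{-1}n^{c_d}\operatorname{dist}(x,E)\quad(x\in\mathbb R^d),
$$

*where $b$ does not depend on $n$.*

On the range of $V$, the overlapped operation therefore intersects the subspaces of small norm, and the latent operation adds them.

### 4.3 Classification

The two theorems lead to a dichotomy. The results of this subsection and the next are proved in Appendix C.

**Theorem 3.** *Let $\mathcal F$ be a nonempty family of splits.*

*(a) Suppose that $\mathcal F$ is cross-free or has two members. Then $\Phi\preceq\Psi$ is valid over $\mathcal F$ if and only if $\Phi(z)\le\Psi(z)$ for all $z\in\{0,1\}^m$.*

*(b) For every other $\mathcal F$, the following are equivalent:*

1. *$\Phi\preceq\Psi$ is valid over $\mathcal F$.*
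2. *$\Phi(E_1,\dots,E_m)\subseteq\Psi(E_1,\dots,E_m)$ for all subspaces of every $\mathbb R^d$.*
3. *Inequality (3) holds with one constant for arbitrary norms on finite-dimensional spaces.*

*In case (b), an invalid rule fails by a factor of at least $n^c$ on $(\mathbb R^n)^{\otimes K}$ for all large $n$, where $c>0$ depends on the rule.*

Now fix distinct splits $S_1,\dots,S_m$. Call two formulas *equivalent* if their mixed norms, taken with the same weights, are within a constant factor of each other for all weights and dimensions.

**Corollary 1.** *If the splits are cross-free, the equivalence classes correspond to the nonconstant monotone Boolean functions. There are 18 classes for $m=3$ and 166 for $m=4$. If $m=3$ and two of the splits cross, there are exactly 28 classes.*

For 3-way tensors this completes the list of Wimalawarne et al. Their five shapes are $(\mathrm O,\mathrm O,\mathrm O)$, $(\mathrm L,\mathrm L,\mathrm L)$ and the three of type $(\mathrm L,\mathrm O,\mathrm O)$. Nine further classes leave at least one mode unregularized. The remaining four are the three of type $N_1\wedge(N_2\vee N_3)$ and the majority norm (1).

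For the three square splits, the two forms in (1) fall into different classes. They are polynomially separated even with unit weights (Remark 2 in Appendix C).

### 4.4 Depth

In case (a) of Theorem 3, every formula can be replaced by its disjunctive normal form. Depth two then suffices, up to a distortion that depends only on the size. In case (b), no bounded depth suffices.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal F$ contain a crossing pair and a third split. For every $p$ there is $L$ such that, for all large $n$, some mixed norm $N$ over $\mathcal F$ on $(\mathbb R^n)^{\otimes K}$, of size at most $L$, satisfies*

$$
\Delta(N,N')\ge n^c
$$

*for every mixed norm $N'$ of depth at most $p$. The norm $N'$ may have any size and any weights, and may use splits outside $\mathcal F$.*

The exponent does not decrease with $p$. The theorem already applies to 4-way tensors regularized by two square unfoldings and one ordinary mode.

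## 5 Conclusion and Future Work

We have determined the laws obeyed by the overlapped and latent operations. On cross-free unfoldings they are the laws of sets. With a crossing pair and a third unfolding they are the laws of subspaces. Passing from single modes to square unfoldings therefore replaces a short list of regularizers by an infinite hierarchy.

Our exponents are small and have not been optimized. We do not know whether the factor $2^m$ in Theorem 1 can be made polynomial. Finally, the results compare values of norms. They do not compare exact-recovery thresholds, and it remains open whether deep mixtures help on real data.

# Appendices

## A Proofs for Cross-Free Unfoldings

Represent each split by the side that avoids mode $K$. Any two of the sets $S_i$ are then nested or disjoint. Write $\mathbb R^S=\bigotimes_{k\in S}\mathbb R^{n_k}$.

A *system* is a tuple $E=(E_1,\dots,E_m)$ with $E_i=U_i\otimes\mathbb R^{S_i^c}$ and $U_i\subseteq\mathbb R^{S_i}$. Its *cost* is $|E|=\sum_iw_i^2\dim U_i$.

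If $X\in\Phi(E)$, then $r_\Phi(X)\le L|E|$. Conversely, $X\in\Phi(E)$ for some system with $|E|\le r_\Phi(X)$. To see this, take an assignment attaining $r_\Phi(X)$, and let $U_i$ be the sum of the column spaces at the leaves labelled $i$.

A system is *commuting* if the orthogonal projections onto the $E_i$ commute.

**Lemma 1.** *Every system $E$ is contained, term by term, in a commuting system of cost at most $2^{m-1}|E|$.*

*Proof.* Order the variables so that $|S_1|\le\dots\le|S_m|$. Suppose that $U_1,\dots,U_{i-1}$ have been enlarged so that their projections commute. For $j<i$, the set $S_j$ is either contained in $S_i$ or disjoint from it.

The projections with $S_j\subseteq S_i$ act on $\mathbb R^{S_i}$ and have at most $2^{i-1}$ joint eigenspaces. Replace $U_i$ by the sum of its projections onto these eigenspaces. The new space contains $U_i$ and has dimension at most $2^{i-1}\dim U_i$. It is invariant under those projections, so its projection commutes with them. The remaining earlier projections act on other modes. ∎

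*Proof of Theorem 1.* A commuting system splits the tensor space into orthogonal joint eigenspaces $H_z$, $z\in\{0,1\}^m$, and

$$
\Phi(E)=\bigoplus_{z:\,\Phi(z)=1}H_z.\tag{4}
$$

For such a system we have

$$
\|X\|_\Phi\le L\sqrt{|E|}\,\|X\|_{\mathrm F}\qquad\text{for }X\in\Phi(E),\tag{5}
$$

$$
\operatorname{dist}(X,\Phi(E))\le\sum_\ell\operatorname{dist}(X^\ell,E_{i(\ell)})\qquad\text{for every assignment for }X.\tag{6}
$$

Both follow by induction on the formula.

- For (5), a leaf uses $\|\cdot\|_{\mathrm{tr}}\le\sqrt{\operatorname{rank}}\,\|\cdot\|_{\mathrm F}$, and a $\wedge$ node adds the bounds. At a $\vee$ node, (4) splits $X$ into orthogonal pieces lying in the subspaces of the children.
- For (6), a $\vee$ node uses the triangle inequality. A $\wedge$ node uses $\operatorname{dist}(X,F\cap F')\le\operatorname{dist}(X,F)+\operatorname{dist}(X,F')$, which holds when $F,F'$ are sums of spaces $H_z$.

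*Upper bound.* Suppose that $\Phi\le\Psi$ on bits. By Lemma 1, $X\in\Phi(E)$ for a commuting system of cost at most $2^mr_\Phi(X)$. By (4), $X\in\Psi(E)$. Applying (5) to $\Psi$ and passing to the convex envelope gives

$$
\|X\|_\Psi\le L'2^{m/2}g_\Phi(X).\tag{7}
$$

The case $\Psi=\Phi$ is the stated upper bound.

*Lower bound.* We use the standard dyadic argument of approximation theory. Take an assignment attaining (2). Consider a leaf $\ell$ with weight $w$, whose unfolding has singular values $\sigma_1\ge\sigma_2\ge\cdots$, and put

$$
\varepsilon_\ell(t)=\Big(\sum_{j>t^2/w^2}\sigma_j^2\Big)^{1/2}.
$$

Then $\int_0^\infty\varepsilon_\ell(t)\,dt\le w\sum_j\sigma_j$. Indeed, the integral is sublinear in $\sigma$, so it suffices to check a sequence of $r$ ones followed by zeros. In that case $\varepsilon_\ell\le\sqrt r$, and $\varepsilon_\ell(t)=0$ for $t\ge w\sqrt r$. Thus $\varepsilon=\sum_\ell\varepsilon_\ell$ is nonincreasing and $\int_0^\infty\varepsilon\le\|X\|_\Phi$.

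For $t>0$, collect the leading $\lfloor t^2/w^2\rfloor$ left singular vectors at each leaf, or all of them if there are fewer. They span a system of cost at most $Lt^2$. Lemma 1 enlarges it to a commuting system $E(t)$ of cost at most $2^{m-1}Lt^2$.

For $j\in\mathbb Z$, let $X_j$ be the projection of $X$ onto $\Phi(E(2^j))$. By (6), $\|X-X_j\|_{\mathrm F}\le\varepsilon(2^j)$. Also, $X_j=0$ for very negative $j$, and $X_j=X$ for large $j$. Hence $X$ is the finite sum of the tensors $Y_j=X_j-X_{j-1}$.

Each $Y_j$ lies in $\Phi\big(E(2^j)+E(2^{j-1})\big)$, so $r_\Phi(Y_j)\le2^mL^24^j$. Moreover, $\|Y_j\|_{\mathrm F}\le2\varepsilon(2^{j-1})$. Since $g_\Phi$ is convex and homogeneous,

$$
g_\Phi(X)\le L2^{m/2}\sum_j2^{j+1}\varepsilon(2^{j-1})\le8L2^{m/2}\int_0^\infty\varepsilon\le8L2^{m/2}\|X\|_\Phi.
$$

Combining this with (7) proves the last assertion. ∎

## B Proofs for Crossing Unfoldings

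We first reduce to four modes. Choose one mode from each of the cells $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$, and call them $1,2,3,4$. Then $A$ restricts to $12|34$ and $B$ restricts to $13|24$.

We can arrange that $C$ restricts to neither of these. If $C$ is a union of cells, any choice works. If $C$ cuts a cell, choose the modes so that $C$ contains an odd number of them.

Give all other modes dimension one. Dimensions can later be increased freely, because padding with zeros preserves every $\|\cdot\|_S$ and restricting to a sub-box does not increase it. So assume that $K=4$, $A=\{1,2\}$, $B=\{1,3\}$, and that $C$ is another subset of $\{1,2,3\}$.

### B.1 Three Lines in a Plane

Let $\ell_A,\ell_B,\ell_C\subset\mathbb R^2$ be the lines through $(1,0)$, $(0,1)$ and $(1,1)$. Fix an integer $\mu\ge1$ and put $R=\sqrt{2\mu+1}$. Set $R_S=R^3$ if $S=\{2,3\}$, and $R_S=R$ otherwise. Let $\Lambda_S$ be the symmetric matrix with eigenvalue 1 on $\ell_S$ and eigenvalue $R_S$ on $\ell_S^\perp$.

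**Lemma 2.** *There is an absolute constant $\kappa\ge1$ such that for every $\mu$ there are $n_0$ and $s_A,s_B,s_C>0$ with the following property. For every $k\ge1$ there is a linear map $V_k$ from $(\mathbb R^2)^{\otimes k}$ to 4-way tensors of side $n_0^k$, with a linear left inverse $D_k$, such that for $S\in\{A,B,C\}$ and all $u,X$,*

$$
\|V_ku\|_S\le(\kappa s_S)^k\|\Lambda_S^{\otimes k}u\|,\qquad\|\Lambda_S^{\otimes k}D_kX\|\le(\kappa/s_S)^k\|X\|_S.\tag{8}
$$

*Proof.* **Step 1: a plane of tensors.** Let $\mathsf S^a\subseteq(\mathbb R^2)^{\otimes a}$ be the space of symmetric tensors, of dimension $a+1$. Its complexification is an irreducible representation of $SU(2)$. We use Schur's lemma and the Clebsch–Gordan decomposition

$$
\mathsf S^a\otimes\mathsf S^{a'}\cong\mathsf S^{a+a'}\oplus\mathsf S^{a+a'-2}\oplus\dots\oplus\mathsf S^{|a-a'|},
$$

which is orthogonal and has real coefficients.

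Take the mode spaces

$$
H_1=\mathsf S^1,\qquad H_2=H_3=\mathsf S^\mu,\qquad H_4=\mathsf S^{2\mu+1}\oplus\mathsf S^{2\mu-1}.
$$

Regard a tensor as a linear map from $H_4$ to $H=H_1\otimes H_2\otimes H_3$. The space $H$ contains $\mathsf S^{2\mu+1}$ once and $\mathsf S^{2\mu-1}$ twice.

Let $T_0$ be the inclusion $\mathsf S^{2\mu+1}\to H$, scaled to unit Frobenius norm. Let $\mathcal M$ be the plane of real intertwiners $\mathsf S^{2\mu-1}\to H$. Extend all these maps by zero on the other summand of $H_4$.

An element of $\mathcal M$ is a multiple of an isometry on $\mathsf S^{2\mu-1}$. It is determined by the image of the highest weight vector. Inside $(\mathbb R^2)^{\otimes(2\mu+1)}$, this image is a combination of the basis tensors having the second basis vector in exactly one position. Its coefficients take values $c_1,c_2,c_3$ on the three groups of positions, subject to $c_1+\mu c_2+\mu c_3=0$. The squared Frobenius norm is proportional to $c_1^2+\mu c_2^2+\mu c_3^2$.

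For a pair $\{i,j\}\subset\{1,2,3\}$, the image is symmetric in the positions of $H_i\otimes H_j$ exactly when $c_i=c_j$. Let $T_{12},T_{13},T_{23}\in\mathcal M$ be the unit elements in the directions

$$
(\mu,\mu,-\mu-1),\qquad(\mu,-\mu-1,\mu),\qquad(2\mu,-1,-1).
$$

The first two triples have squared length $\mu(\mu+1)(2\mu+1)$ and inner product $-\mu^2(2\mu+1)$. Their sum is the third. Hence

$$
\langle T_{12},T_{13}\rangle=-\frac\mu{\mu+1},\qquad T_{23}\parallel T_{12}+T_{13}.\tag{9}
$$

**Step 2: Gram matrices.** For $S\subseteq\{1,2,3\}$ and $T\in\mathcal M$, put $G=T_{(S)}T_{(S)}^\top$ and $G_0=(T_0)_{(S)}(T_0)_{(S)}^\top$. Both commute with $SU(2)$. There are three cases.

- If $|S|\le1$, then $G_0$ is scalar and $G=\|T\|_{\mathrm F}^2G_0$.
- If $|S|=3$, then $G_0$ and $G$ are multiples of mutually orthogonal projections of ranks $2\mu+2$ and $2\mu$.
- If $S=\{i,j\}$, let $a\in\{\mu+1,2\mu\}$ be the total degree of $H_i\otimes H_j$. Let $\Pi,\Pi'$ project onto its summands $\mathsf S^a$ and $\mathsf S^{a-2}$. The tensors $T_0$ and $T_S$ are fixed by $\Pi$, and a unit $T_S'\in\mathcal M$ orthogonal to $T_S$ is fixed by $\Pi'$. The decomposition of $H_i\otimes H_j$ is multiplicity-free, so for $T=\alpha T_S+\beta T_S'$,

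$$
G_0=\frac\Pi{a+1},\qquad G=\alpha^2\frac\Pi{a+1}+\beta^2\frac{\Pi'}{a-1}.
$$

**Step 3: one copy of $T$ among many copies of $T_0$.** Put $J=(\mu+1)^2$ and $n_0=(4\mu+2)^J$. Define

$$
\iota T=J^{-1/2}\sum_{j=1}^JT_0^{\boxtimes(j-1)}\boxtimes T\boxtimes T_0^{\boxtimes(J-j)},
$$

a sum of the same form as a W state. Since $T$ and $T_0$ have orthogonal supports in mode 4, we have $T_{(S)}(T_0)_{(S)}^\top=0$. The cross terms vanish, and the Gram matrix of $(\iota T)_{(S)}$ is

$$
\frac1J\sum_{j=1}^JG_0^{\otimes(j-1)}\otimes G\otimes G_0^{\otimes(J-j)}.\tag{10}
$$

Taking traces shows that $\iota$ is an isometry.

If $|S|\ne2$, then (10) is a multiple of a projection whose rank $s^2$ is the same for all $T\ne0$. Thus

$$
\|\iota T\|_S=s\|T\|_{\mathrm F},\qquad\|(\iota T)_{(S)}\|_{\mathrm{op}}=\|T\|_{\mathrm F}/s.\tag{11}
$$

If $|S|=2$, the $J$ terms containing $\alpha^2$ coincide, whereas the $J$ terms containing $\beta^2$ have mutually orthogonal ranges. Put $s^2=(a+1)^J$ and $\lambda^2=J(a-1)/(a+1)$. Apart from zeros, the singular values are $|\alpha|/s$ with multiplicity $s^2$ and $|\beta|/(\lambda s)$ with multiplicity $\lambda^2s^2$. Thus

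$$
\|\iota T\|_S=s\big(|\alpha|+\lambda|\beta|\big),\qquad\|(\iota T)_{(S)}\|_{\mathrm{op}}=s^{-1}\max\big(|\alpha|,|\beta|/\lambda\big).\tag{12}
$$

Since $a\ge2$, we have $(\mu+1)/\sqrt3\le\lambda\le\mu+1$. In both (11) and (12), the two displayed norms are dual to each other on the plane $\mathcal M$.

**Step 4: coordinates.** Put $V_1v=\iota(v_0T_{12}+v_1T_{13})$ for $v=(v_0,v_1)$. Below, $\asymp$ hides absolute constants only.

For $S=A$, (9) gives $\alpha=v_0-\frac\mu{\mu+1}v_1$ and $|\beta|=\frac R{\mu+1}|v_1|$. Hence $|\alpha|+\lambda|\beta|\asymp|v_0|+R|v_1|$. The case $S=B$ is symmetric.

For $S=C$, put $v_\pm=(v_0\pm v_1)/\sqrt2$. By (9), the coordinates of $v_0T_{12}+v_1T_{13}$ along $T_{23}$ and $T_{23}'$ have absolute values $|v_+|/\sqrt{\mu+1}$ and $R|v_-|/\sqrt{\mu+1}$. Apply (11) if $C\ne\{2,3\}$. Otherwise apply (12) with $\lambda\asymp R^2$.

In every case there is $s_S>0$ with

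$$
\|V_1v\|_S\asymp s_S\|\Lambda_Sv\|.
$$

Define $W_1:\mathbb R^2\to\iota\mathcal M$ by $\langle W_1u,V_1v\rangle=\langle u,v\rangle$. The duality in Step 3 gives

$$
\|(W_1u)_{(S)}\|_{\mathrm{op}}\asymp s_S^{-1}\|\Lambda_S^{-1}u\|.
$$

**Step 5: powers.** Let $V_k,W_k$ be the $k$-fold Kronecker powers of $V_1,W_1$, and put $D_k=W_k^\top$. Then $D_kV_k=I$.

Expand $u$ in the product eigenbasis of $\Lambda_S^{\otimes k}$. Trace norms and spectral norms are multiplicative under $\boxtimes$. The triangle and Cauchy–Schwarz inequalities cost a factor $2^{k/2}$, which we absorb in $\kappa^k$. This gives the first bound in (8), and also

$$
\|(W_ku)_{(S)}\|_{\mathrm{op}}\le(\kappa/s_S)^k\|(\Lambda_S^{\otimes k})^{-1}u\|.
$$

The second bound in (8) is the adjoint of this one. ∎

**Remark 1.** Let $\mu\ge3$, $s^2=(\mu+2)^J$ and $X=\iota T_{12}+\iota T_{13}$. Let $\Phi$ be the latent formula on $A,B$ with unit weights. Then $r_\Phi(X)\le2s^2$ and $\|X\|_{\mathrm F}^2=2/(\mu+1)$. On both splits, the tensor $Y=(\mu+1)X$ has $\alpha=1$ and $|\beta|=R\le\lambda$, so its spectral norm is $1/s$. Therefore

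$$
\|X\|_\Phi\ge s\langle Y,X\rangle=2s\ge\sqrt{\mu+1}\,g_\Phi(X).
$$

### B.2 From Three Lines to a Frame

The *frame* of $\mathbb R^d$ consists of the following subspaces, each attached to a split:

- $\operatorname{span}(e_1,\dots,e_i)$ for $1\le i<d$, attached to $A$;
- $\operatorname{span}(e_{i+1},\dots,e_d)$ for $1\le i<d$, attached to $B$;
- the line through $\mathbf 1=(1,\dots,1)$, attached to $C$.

**Lemma 3.** *For each $d\ge2$ there is $c_d>0$ such that the following holds for all large $n$. There is a linear map $V:\mathbb R^d\to(\mathbb R^n)^{\otimes4}$ with a linear left inverse $D$. For every member $E$ of the frame, with split $S$, there is a positive multiple $N_E$ of $\|\cdot\|_S$ such that*

$$
N_E(Vx)\le\|x\|\quad(x\in E),\qquad\operatorname{dist}(DX,E)\le n^{-c_d}N_E(X)\quad(\text{all }X).\tag{13}
$$

*Proof.* Fix $\mu$ so that $R\ge2(12\kappa^2)^{2d^2}$. For an integer $\gamma\ge1$, put $h=2d\gamma$ and $k=dh-1$. Identify $(\mathbb R^2)^{\otimes k}$ with the functions on $\{0,1\}^k$, and write $|z|$ for Hamming weight.

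Let $F_S^j$ be the sum of the eigenspaces of $\Lambda_S^{\otimes k}$ with eigenvalue at most $R_S^j$. Then $F_A^j$ consists of the functions supported on $|z|\le j$, and $F_B^j$ of those supported on $|z|\ge k-j$. The space $F_C^j$ consists of the polynomials of degree at most $j$. By definition,

$$
\|\Lambda_S^{\otimes k}u\|\le R_S^j\|u\|\quad(u\in F_S^j),\qquad\operatorname{dist}(u,F_S^j)\le R_S^{-j}\|\Lambda_S^{\otimes k}u\|\quad(\text{all }u).\tag{14}
$$

*Encoding.* Divide $\{0,\dots,k\}$ into the bands $I_i=\{(i-1)h,\dots,ih-1\}$ for $1\le i\le d$. Let $f$ be a polynomial of degree $2(d-1)\gamma=h-2\gamma$ whose roots are

$$
ih-\gamma,\ \dots,\ ih+\gamma-1\qquad(1\le i<d).
$$

Scale it so that $|f|\le1$ on $\{0,\dots,k\}$ and $f(t_*)=1$ at some point $t_*$ of this set. For $x\in\mathbb R^d$ define

$$
(Px)(z)=x_if(|z|)\qquad\text{when }|z|\in I_i.
$$

Then $\|P\|\le2^{k/2}$.

*Decoding.* Let $\bar u(t)$ be the average of $u$ over $|z|=t$. Interpolate $\bar u$ on $I_i$ by a polynomial $\pi_i$ of degree less than $h$, and put $(Qu)_i=\pi_i(t_*)$. Since $\deg f<h$, we have $QP=I$.

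Let $t_i=(i-1)h$ and let $\partial$ be the forward difference. Newton's formula reads

$$
\pi_i(t_*)=\sum_{j<h}\binom{t_*-t_i}{j}\,\partial^j\bar u(t_i).
$$

The binomial coefficients are at most $2^{k+h}$ in absolute value, and $|\partial^j\bar u(t_i)|\le2^j\|u\|$. As $2h\le k+1$ and $\sqrt d\le2^{k-1}$, we get $\|Q\|\le\sqrt d\,2^{k+2h}\le8^k$.

*A gap of $\gamma$ levels.* For every member $E$ of the frame, with split $S$, there is $j$ such that

$$
P(E)\subseteq F_S^{j-\gamma},\qquad Q(F_S^j)\subseteq E.\tag{15}
$$

For $\operatorname{span}(e_1,\dots,e_i)$ take $j=ih-1$. For $\operatorname{span}(e_{i+1},\dots,e_d)$ take $j=k-ih$. In these cases the first inclusion follows from the roots of $f$. The second holds because each coordinate of $Qu$ depends on one band only.

For the line through $\mathbf 1$ take $j=h-1$. The function $P\mathbf 1=f(|z|)$ has degree $h-2\gamma\le j-\gamma$. For the second inclusion we use the symmetrization of Minsky and Papert (1969): a multilinear monomial of degree $r$ has average $\binom tr/\binom kr$ over $|z|=t$. So if $u$ has degree less than $h$, then $\bar u$ is a polynomial of degree less than $h$, and all the $\pi_i$ coincide.

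*Conclusion.* Put

$$
V=V_kP,\qquad D=QD_k,\qquad N_E=(\sqrt2\,\kappa s_S)^{-k}R_S^{\gamma-j}\,\|\cdot\|_S.
$$

Then $DV=I$. By (8), (14) and (15), $N_E(Vx)\le\|x\|$ on $E$, and

$$
\operatorname{dist}(DX,E)\le8^k\operatorname{dist}(D_kX,F_S^j)\le(12\kappa^2)^kR^{-\gamma}N_E(X)\le2^{-\gamma}N_E(X).
$$

The last step uses $k<2d^2\gamma$ and the choice of $R$.

Given $n$, take $\gamma=\lfloor\log n/(2d^2\log n_0)\rfloor$. Then $n_0^k\le n$, and we pad with zeros. For large $n$ we have $2^\gamma\ge n^{c_d}$ with $c_d=\log2/(4d^2\log n_0)$. ∎

The next lemma is von Staudt's classical construction.

**Lemma 4.** *For $d\ge3$, every rational subspace of $\mathbb R^d$ is the value of a formula on the frame.*

*Proof.* The coordinate axes are members of the frame or intersections of two members. Hence all coordinate subspaces are generated. Write $O_i$ for the $i$th axis, $O_{ij}=O_i+O_j$, and $[s]_{ij}$ for the line through $e_i-se_j$. For distinct $i,j,l$,

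$$
\begin{aligned}
[-1]_{ij}&=O_{ij}\cap(\mathbb R\mathbf 1+O_{ij}^\perp),\\
[st]_{il}&=O_{il}\cap([s]_{ij}+[t]_{jl}),\\
[s+t]_{ij}&=O_{ij}\cap\Big(\big(([s]_{ij}+O_l)\cap([t]_{il}+O_j)\big)+[1]_{lj}\Big).
\end{aligned}
$$

Also $[1/s]_{ij}=[s]_{ji}$ for $s\ne0$. The numbers $s$ for which all lines $[s]_{ij}$ are generated therefore form a field, which contains $\mathbb Q$.

If $x\in\mathbb Q^d$ has $x_i=1$, then $\mathbb Rx=\bigcap_{j\ne i}([-x_j]_{ij}+O_{ij}^\perp)$. Sums of such lines give all nonzero rational subspaces. ∎

*Proof of Theorem 2.* Take $V,D$ from Lemma 3. Say that a norm $N$, depending on $n$, *represents* $E$ if for some $b$ independent of $n$,

$$
N(Vx)\le b\|x\|\quad(x\in E),\qquad\operatorname{dist}(DX,E)\le b\,n^{-c_d}N(X)\quad(\text{all }X).
$$

Suppose that $N,N'$ represent $E,E'$. Since these subspaces are fixed, there is a constant $b'$ with two properties:

- Every $y\in\mathbb R^d$ satisfies $\operatorname{dist}(y,E\cap E')\le b'\big(\operatorname{dist}(y,E)+\operatorname{dist}(y,E')\big)$.
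- Every $x\in E+E'$ can be written as $y+y'$ with $y\in E$, $y'\in E'$ and $\|y\|+\|y'\|\le b'\|x\|$.

The first shows that $N\wedge N'$ represents $E\cap E'$. The second, together with

$$
\operatorname{dist}(DY+DY',E+E')\le\operatorname{dist}(DY,E)+\operatorname{dist}(DY',E'),
$$

shows that $N\vee N'$ represents $E+E'$. Representation is therefore preserved by every formula.

By Lemmas 3 and 4, each rational $E$ is represented by a norm $N_E$ from a fixed scheme. Consequently $\Phi(N_{E_1},\dots,N_{E_m})$ represents $\Phi(E_1,\dots,E_m)$. Taking $X=Vx$ and using $DV=I$ gives the theorem. ∎

## C Proofs of the Classification and Depth Bounds

Let $\sqsubseteq$ be a preorder on the variables. A tuple of subspaces is *ordered* if $j\sqsubseteq i$ implies $E_j\subseteq E_i$. A tuple of norms is *ordered* if $j\sqsubseteq i$ implies $N_i\le N_j$.

**Lemma 5.** *Suppose that $\Phi(E)\subseteq\Psi(E)$ for all ordered tuples of rational subspaces. Then the inclusion holds for all ordered tuples of real subspaces, and (3) holds with one constant for all ordered tuples of norms.*

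*Proof.* Take the real vector space with one generator $x^\nu$ for each node $\nu$ of $\Phi$, modulo the linear relations that define an assignment. These relations have integer coefficients. Hence the spaces

$$
E_i=\operatorname{span}\{x^\ell:i(\ell)\sqsubseteq i\}
$$

form an ordered rational tuple.

The root vector lies in $\Phi(E)$, and therefore in $\Psi(E)$. Fix a $\Psi$-assignment that shows this. Each of its leaves labelled $i$ carries a fixed linear combination of the $x^\ell$ with $i(\ell)\sqsubseteq i$.

Any $\Phi$-assignment $(X^\nu)$ in any vector space defines a linear map $x^\nu\mapsto X^\nu$. This map sends the fixed $\Psi$-assignment to a $\Psi$-assignment with the same root as $(X^\nu)$. The claim for subspaces follows at once. The claim for norms follows from (2) and the triangle inequality. ∎

*Proof of Theorem 3.* (a) Suppose that $\Phi(z)=1$ and $\Psi(z)=0$. Take all dimensions equal to one. Let $N_i=|\cdot|$ if $z_i=1$, and $N_i=t|\cdot|$ otherwise. Then $\Phi(N)\le L|\cdot|$, where $L$ is the size of $\Phi$, while $\Psi(N)\ge t|\cdot|$. Letting $t\to\infty$ shows that the rule is invalid.

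Conversely, suppose that $\Phi\le\Psi$ on bits. This remains true after schemes are substituted for the variables. We may therefore assume that each $N_i$ is a single weighted trace norm. If $\mathcal F$ is cross-free, Theorem 1 gives (3).

If $\mathcal F$ has two members, let $j\sqsubseteq i$ mean that $S_j=S_i$ and $w_j\ge w_i$. Only finitely many such preorders occur. An ordered tuple of subspaces consists of two chains. By the Bruhat decomposition, any two chains consist of coordinate subspaces for a common basis. The Boolean inequality thus gives $\Phi(E)\subseteq\Psi(E)$, and Lemma 5 gives (3).

(b) If the inclusion holds for all rational tuples, Lemma 5 with the trivial preorder gives statements 2 and 3, and hence statement 1.

Otherwise, there are a rational tuple in some $\mathbb R^d$, with $d\ge3$, and a vector $x\in\Phi(E)\setminus\Psi(E)$. By Theorem 2,

$$
\frac{\Psi(N_{E_1},\dots,N_{E_m})(Vx)}{\Phi(N_{E_1},\dots,N_{E_m})(Vx)}\ge n^{c_d/2}
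$$

for all large $n$. All three statements then fail. ∎

*Proof of Corollary 1.* The one-dimensional example above separates formulas with different Boolean functions, for any splits. In the cross-free case, Theorem 1 identifies formulas with the same function. The counts are the Dedekind numbers 20 and 168, less the two constant functions.

For the crossing case we use the following classical result (Dedekind, 1900; see Birkhoff, 1967, Chapter III). The free modular lattice on three generators has 28 elements. Two formulas define the same element if and only if they agree on all triples of bits and on three distinct lines in a plane.

Subspace lattices are modular. Formulas that define the same element therefore agree on all subspaces, and they are equivalent by Lemma 5. Formulas that differ on bits are inequivalent, as above. Finally, the frame of $\mathbb R^2$ consists of three lines, one for each split. By Lemma 3 and the proof of Theorem 2, formulas that differ on these lines represent different subspaces, so they too are inequivalent. ∎

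**Remark 2.** On three distinct lines in a plane, the two formulas in (1) take the values $0$ and $\mathbb R^2$. They are thus polynomially separated with the weights $w_S$ of Lemma 3. The ratios of these weights are at most $n^{O(1)}$.

For the three square splits the weights can be removed. Put $q_S=\lceil(\max_{S'}w_{S'}/w_S)^2\rceil$ and $q=q_Aq_Bq_C$. Let $Y$ be the Kronecker product of identity matrices of sizes $q_A,q_B,q_C$, placed on the mode pairs $12$, $13$, $14$ and scaled to unit Frobenius norm. On split $S$ it has $q/q_S$ equal nonzero singular values.

The map $X\mapsto X\boxtimes Y$ multiplies $\|\cdot\|_S$ by $\sqrt{q/q_S}$, which is within a factor $\sqrt2$ of a common multiple of $w_S$. Its adjoint is a left inverse and multiplies $\|\cdot\|_S$ by at most $\sqrt{q_S/q}$. Composing $V$ and $D$ with these maps gives (13), up to constants, with equal weights on tensors of side $n^{O(1)}$.

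**Lemma 6.** *For all $K$, $p$ and $\delta>0$ there is $q$ such that the following holds for all large $n$. There are at most $q$ mixed norms on $(\mathbb R^n)^{\otimes K}$ such that every mixed norm of depth at most $p$ is within distortion $n^\delta$ of one of them.*

*Proof.* Both operations are monotone and homogeneous, and they send multiples of the Frobenius norm to multiples of it. Since $\|\cdot\|_{\mathrm F}\le\|\cdot\|_S\le n^K\|\cdot\|_{\mathrm F}$, every mixed norm $G$ can be scaled so that

$$
\|\cdot\|_{\mathrm F}\le G\le n^K\|\cdot\|_{\mathrm F}.\tag{16}
$$

For $p=0$, take one norm for each split. For the inductive step, take a list of $q$ norms for depth $p$ and exponent $\delta/3$, scaled as in (16).

Given a norm of depth $p+1$, replace each child of the root by a multiple of a listed norm that bounds it from below within a factor $n^{\delta/3}$. This costs distortion at most $n^{\delta/3}$, whatever the number of children. Next merge multiples of the same listed norm, adding coefficients under $\wedge$ and taking their minimum under $\vee$. At most $q$ children remain.

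If the root is $\wedge$, scale the largest coefficient to 1 and raise every coefficient below $n^{-K}$ to $n^{-K}$. By (16), this costs a factor of at most $1+q$. If the root is $\vee$, scale the smallest coefficient to 1 and delete the children whose coefficients exceed $n^K$. By (16), this changes nothing.

All coefficients now lie in $[n^{-K},n^K]$. Round them down to integer powers of $n^{\delta/3}$. The number of possible results is bounded independently of $n$. The total distortion is at most $(1+q)n^{2\delta/3}$, which is at most $n^\delta$ for large $n$. ∎

*Proof of Theorem 4.* Apply Lemma 6 with $\delta=c_3/4$, obtaining $q$. Choose $q+1$ distinct rational lines in $\mathbb R^3$, and let $L$ bound the sizes of their schemes in Theorem 2.

Let $E,E'$ be two of these lines. Evaluate $N_E$ and $N_{E'}$ at the images under $V$ of unit vectors of $E$ and $E'$. Theorem 2 gives

$$
\Delta(N_E,N_{E'})\ge n^{2c_3}/b,\tag{17}
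$$

with $b$ independent of $n$.

Suppose that each of the $q+1$ norms were within distortion $n^{c_3/2}$ of a mixed norm of depth at most $p$. Distortion is submultiplicative, so two of them would be within $n^{3c_3/4}$ of the same listed norm. They would then be within $n^{3c_3/2}$ of each other, contradicting (17) for large $n$. The theorem holds with $c=c_3/2$. ∎
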